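# The Horizon Factor in Metric Aggregation of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

# Abstract

Suppose the states of a finite Markov decision process (MDP) with discount factor $\gamma$ fall into $k$ classes of diameter at most $\epsilon$ in the bisimulation metric. Ferns's aggregation theorem then bounds the error in optimal values by $\epsilon/(1-\gamma)$. We show that, for any $\delta\in(0,1]$, splitting the classes for $t$ rounds lowers this bound to $(\frac1{t+1}+\delta)\,\epsilon/(1-\gamma)$. The new bound also holds for the bisimulation distance to the aggregate MDP. The number of classes is bounded by a tower of exponentials that depends only on $k$, $t$, $\delta$ and the number $|A|$ of actions.

This trade-off is asymptotically optimal in the worst case, among all methods of compression. For fixed $k$ and $A$, and $\gamma\ge1/2$, the best guarantee on that distance with $K$ states is $\epsilon\gamma^\tau/(1-\gamma^\tau)$, where $\tau=(1+o(1))\log^*K$. The same holds for optimal values, within a factor of two, if one compressed model must serve all finite-memory tasks. If each action has at most $B$ possible successors, for fixed $B\ge2$, then $\log_{B|A|}K$ replaces $\log^*K$ in the guarantee on the distance, provided $(\log K)^7\le k\le K^{o(1)}$ and $\log K=o(1/(1-\gamma))$.

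# Chapter 1

# Introduction

A model is often compressed before its uses are known.

- *Warehouse Robotics*

  A detailed model of a warehouse floor is reduced once. The reduced model is then combined with a different delivery schedule every day.

- *Energy Contracts*

  A model of the wind describes the current forecast and the ways in which it may be revised. A smaller model is wanted for valuing contracts whose holders narrow their commitments as the revisions arrive.

In both cases the small Markov decision process (MDP) should behave like the large one. The bisimulation metric of Ferns [7] measures how well it does so. His aggregation theorem [7, Theorem 3.2.2] implies that merging classes of diameter at most $\epsilon$ changes optimal values by at most $\epsilon/(1-\gamma)$. Tao, Xu and You [13] obtain the same factor for the distance between an MDP and its aggregate. We call $1/(1-\gamma)$ the *horizon factor*. It arises because the aggregate may commit a new error of size $\epsilon$ at every step.

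The obvious remedy is to cluster at a smaller scale, but these theorems do not say how many clusters that requires. We ask how far the factor can be lowered with a budget of $K$ states, knowing only that $k$ classes of diameter $\epsilon$ exist. Put

$$h(x)=\frac{\gamma^x}{1-\gamma^x},$$

so that the horizon factor is $1+h(1)$. For fixed $k$, a fixed action set and $\gamma\ge1/2$, we prove that the best factor for the bisimulation distance is

$$h\big((1+o(1))\log^*K\big).$$

It is attained by Ferns's own averaging construction on a refined partition. The lower bound applies to every MDP with $K$ states, however it is constructed.

The improvement is paid for in states. Our lower bounds concern models that preserve behaviour, or that preserve optimal values for all finite-memory tasks. They do not concern the preservation of one known value function, for which much smaller partitions suffice [11].

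## 1.1 Outline

- Chapter 2 recalls the metric, value functions and aggregation.
- Chapter 3 proves the improved bounds and gives the splitting algorithm.
- Chapter 4 proves matching lower bounds, with and without a limit on branching.
- Chapter 5 compares the results with earlier work and lists open questions.

# Chapter 2

# Background

## 2.1 The Bisimulation Metric

An MDP has a finite state set $S$, a finite action set $A$, transition distributions $P_s^a$ and rewards $r_s^a\in[0,1]$. The discount factor is $\gamma\in(0,1)$. The *branching factor* is the largest support size of any $P_s^a$.

For a cost function $c$, let $W_c(\mu,\nu)$ be the least expected cost of a coupling of $\mu$ and $\nu$. For $c:S\times S\to\mathbb R$, define

$$F(c)(s,u)=\max_{a\in A}\big(|r_s^a-r_u^a|+\gamma W_c(P_s^a,P_u^a)\big).$$

The map $F$ is monotone, and $F(c+\kappa)=F(c)+\gamma\kappa$ for constants $\kappa$. It therefore has a unique fixed point $d$, which is a pseudometric.

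In the notation of [7], $d=m/c_R$ for the weight $c_T=\gamma$. For $c_T>\gamma$, monotonicity gives $d\le m/c_R$. Our upper bounds thus apply to clusters formed with any of the weights allowed in Ferns's theorem. Distances between states of two MDPs with the same actions are taken in their disjoint union.

We use the standard interpretation of $d$ by couplings (see [3, 9]). A *joint run* from $(s,q)$ is a process $(S_i,Q_i,a_i)$ starting at $(s,q)$ in which, given the past and $a_i$, the law of $(S_{i+1},Q_{i+1})$ is a coupling of $P^{a_i}_{S_i}$ and $P^{a_i}_{Q_i}$. Its *cost* is $\mathbb E\sum_{i\ge0}\gamma^i|r^{a_i}_{S_i}-r^{a_i}_{Q_i}|$.

**Lemma 2.1.1.**

1. *If each action is drawn from a fixed distribution, independently of the past, then some joint run from $(s,q)$ has cost at most $d(s,q)$.*
2. *If a rule for choosing couplings gives cost at most $\epsilon$ however the actions are chosen, then $d(s,q)\le\epsilon$.*

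*Proof.* Iterate $d=F(d)$, using optimal couplings for the first item and maximizing actions for the second. The remainder after $i$ steps is at most $\gamma^i/(1-\gamma)$. □

## 2.2 Tasks and Their Values

To describe the uses of a model, we attach a finite memory to it, in the spirit of reward machines [14].

**Definition 2.2.1.** A *task* has a finite set of *modes*. Each mode $g$ offers a finite nonempty set of choices $(a,\phi,g')$, where $a\in A$, the function $\phi:[0,1]\to\mathbb R$ is nonexpansive, and $g'$ is a mode. Its optimal values solve

$$V_g^*(s)=\max_{(a,\phi,g')\text{ offered by }g}\Big(\phi(r_s^a)+\gamma\sum_uP^a_{su}V^*_{g'}(u)\Big).$$

Let $d_V(s,u)$ be the supremum of $|V_g^*(s)-V_g^*(u)|$ over all tasks and modes.

These are the optimal values of an ordinary finite decision problem on state-mode pairs. The usual $V^*$ comes from one mode that offers every action, with $\phi$ the identity.

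**Lemma 2.2.2.** $|V^*(s)-V^*(u)|\le d_V(s,u)\le d(s,u)$.

*Proof.* We follow [7, Theorem 3.2.1]. Start value iteration at zero, and suppose the current iterates are nonexpansive for $d$ in every mode. For each choice, the updated values at $s$ and $u$ differ by at most $|r_s^a-r_u^a|+\gamma W_d(P_s^a,P_u^a)\le d(s,u)$. Maxima and limits preserve this bound. □

## 2.3 Aggregation

Take a partition of $S$, and write $C_s$ for the class of $s$. Give each class $C$ a probability distribution $\omega_C$ on its members. The *aggregate MDP* has the classes as states, with

$$r_C^a=\sum_{u\in C}\omega_C(u)r_u^a,\qquad P^a_{CC'}=\sum_{u\in C}\omega_C(u)P_u^a(C').$$

Ferns uses uniform weights. Writing $avg(s)$ for the mean distance from $s$ to the members of $C_s$, he proves

$$|V^*(s)-V^*(C_s)|\le avg(s)+\frac{\gamma}{1-\gamma}\max_u avg(u).\tag{2.1}$$

By the triangle inequality, the largest class diameter lies between $\max_u avg(u)$ and twice that number. We work with diameters.

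## 2.4 Notation

Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. Let $\log^*K$ be the least $n$ with $K\le\mathrm{tow}(n)$.

Since $h(x)=1/(e^{x\ln(1/\gamma)}-1)$, both $h(x)$ and $xh(x)$ decrease for $x>0$. Hence

$$\kappa\,h(\kappa x)\le h(x)\qquad(\kappa\ge1).\tag{2.2}$$

For $x\ge1$, we have $h(x)\sim1/((1-\gamma)x)$ as $(1-\gamma)x\to0$.

# Chapter 3

# A Smaller Horizon Factor

We split the classes so that the aggregate incurs an error of size $\epsilon$ only once in $t+1$ steps. The aggregate keeps no clock. The steps are counted in the proof, by a nested sequence of partitions.

## 3.1 Bounds for the Aggregate MDP

Let $\Pi_0$ be a partition into $k$ classes of diameter at most $\epsilon$, where $\epsilon>0$. Fix one state in each class, and let $o(x)$ be the state fixed in the class of $x$. Write $x\sim_jy$ when $x$ and $y$ share a class of $\Pi_j$.

**Definition 3.1.1.** Fix $\delta\in(0,1]$. Given $\Pi_j$, define the pseudometric

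$$\rho_j(x,y)=d(o(x),o(y))+2\epsilon\,\mathbf 1[x\not\sim_jy].$$

In each class of $\Pi_j$, choose a maximal set of *seeds* whose pairwise distances under $F(\rho_j)$ exceed $\delta\epsilon/2$. Assign every state to a seed of its own class within distance $\delta\epsilon/2$. The resulting partition is $\Pi_{j+1}$.

**Theorem 3.1.2.** *Let $t\ge0$, and aggregate over $\Pi_t$ with any weights. Then, for every state $s$,*

$$|V^*(s)-V^*(C_s)|\le d(s,C_s)\le\epsilon\,\frac{\gamma^t+\delta\sum_{i<t}\gamma^i}{1-\gamma^{t+1}}\le\frac{\epsilon}{1-\gamma}\Big(\frac1{t+1}+\delta\Big).$$

*The partition $\Pi_t$ has at most $K_t$ classes, where*

$$K_0=k,\qquad K_{j+1}=K_j\,(1+20/\delta)^{|A|K_j}.$$

At $t=0$, the middle bound is $\epsilon/(1-\gamma)$. The number $K_t$ does not depend on $|S|$, $\epsilon$ or $\gamma$.

The proof uses a one-step estimate. For any aggregate, put

$$D(x,y)=d(x,C_y),\qquad\Delta=\max_yD(y,y).$$

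**Lemma 3.1.3.** *We have $D\le d+\Delta$, and*

$$D(s,u)\le\sum_{u'\in C_u}\omega_{C_u}(u')\,F(D)(s,u').$$

*Proof.* The first claim is the triangle inequality. For the second, fix an action $a$. For each $u'\in C_u$, take a coupling of $P_s^a$ and $P_{u'}^a$ that is optimal for $D$. Mix these couplings with weights $\omega_{C_u}$, and replace the second coordinate by its class. This couples $P_s^a$ with $P^a_{C_u}$, at $d$-cost $\sum_{u'}\omega_{C_u}(u')W_D(P_s^a,P^a_{u'})$. Convexity bounds $|r_s^a-r^a_{C_u}|$ by the corresponding average of reward differences. Add the two terms, with the discount, and maximize over $a$. □

In particular,

$$D(s,u)\le\sum_{u'\in C_u}\omega_{C_u}(u')\,d(s,u')+\gamma\Delta.\tag{3.1}$$

Taking $u=s$ and uniform weights recovers (2.1).

*Proof of Theorem 3.1.2.* We first bound the error. Let

$$E_j=\max\{D(s,u):s\sim_ju\},\qquad0\le j\le t.$$

Each $E_j$ is at least $\Delta$. Since $\Pi_t$ refines $\Pi_j$, the relation $s\sim_ju$ implies $s\sim_ju'$ for all $u'\in C_u$. Thus (3.1) gives

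$$E_0\le\epsilon+\gamma\Delta.$$

We claim that $D\le\rho_j+E_j$. If $x\sim_jy$, this follows from the definition of $E_j$. Otherwise $d(x,y)\le\rho_j(x,y)$, and so $D(x,y)\le d(x,y)+\Delta\le\rho_j(x,y)+E_j$.

It follows that $F(D)\le F(\rho_j)+\gamma E_j$. Every class of $\Pi_{j+1}$ has diameter at most $\delta\epsilon$ under $F(\rho_j)$. Lemma 3.1.3 therefore gives

$$E_{j+1}\le\delta\epsilon+\gamma E_j\qquad(j<t).$$

Consequently,

$$\Delta\le E_t\le\gamma^t(\epsilon+\gamma\Delta)+\delta\epsilon\sum_{i<t}\gamma^i.$$

Solving for $\Delta$ proves the middle inequality of the theorem. The last inequality follows from $1-\gamma^{t+1}=(1-\gamma)\sum_{i\le t}\gamma^i$ and $\sum_{i\le t}\gamma^i\ge(t+1)\gamma^t$. The first is Lemma 2.2.2.

We now count classes. Suppose $\Pi_j$ has $K'$ classes. The function $\rho_j$ induces a metric on them. By Kantorovich duality, $W_{\rho_j}(\mu,\nu)$ is a norm of the difference between the distributions that $\mu$ and $\nu$ induce on the classes. These differences lie in a space of dimension $K'-1$. Each action also contributes one reward coordinate. Thus $F(\rho_j)$ is induced by a map of $S$ into a normed space of dimension $|A|K'$.

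Since $\rho_j\le d+4\epsilon$, we have $F(\rho_j)\le d+4\epsilon\le5\epsilon$ within a class. The balls of radius $\delta\epsilon/4$ about the seeds of that class are disjoint, and they lie in a ball of radius $5\epsilon+\delta\epsilon/4$. Comparing volumes shows that the class has at most $(1+20/\delta)^{|A|K'}$ seeds. □

The next lemma converts the recursion into the height of a tower.

**Lemma 3.1.4.** *Put $\zeta=1+|A|\log_2(1+20/\delta)$. Then $\log^*K_t\le t+\log^*(2\zeta k)$.*

*Proof.* We have $K_{j+1}\le2^{\zeta K_j}$. The numbers $z_j=2\zeta K_j$ are at least $4$, so

$$z_{j+1}\le2\zeta\,2^{z_j/2}\le z_j2^{z_j/2}\le2^{z_j}.$$

Each round therefore raises $\log^*z_j$ by at most one. □

## 3.2 Restricting the Branching Factor

When transitions are sparse, we can afford to keep all states near a few representatives. This applies the idea of multistep aggregation [2, 6].

**Theorem 3.2.1.** *Suppose the branching factor is at most $B$, where $B|A|\ge2$, and $S$ has a partition into $k$ classes of diameter at most $\epsilon$. For every $t\ge0$, there is an aggregate with at most $2k(B|A|)^t$ states such that*

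$$d(s,C_s)\le\frac{\epsilon}{1-\gamma^{t+1}}=\epsilon\,(1+h(t+1))\quad\text{for all }s.$$

*Proof.* Let $X_0$ contain one representative of each class. Let $X_j$ be the set of states reachable from $X_0$ in at most $j$ steps. Make each state of $X_t\setminus X_0$ a singleton class. The rest of each original class stays together, with all its weight on the representative. There are $|X_t|\le2k(B|A|)^t$ classes.

Put $e_j=\max_{s\in X_j}d(s,C_s)$. For $s\in X_t$, the class $C_s$ has all its weight on $s$. Coupling each successor with its own class gives $e_j\le\gamma e_{j+1}$ for $j<t$, and $e_t\le\gamma\Delta$. For $s\notin X_t$, the triangle inequality gives $d(s,C_s)\le\epsilon+e_0$. Hence $\Delta\le\max(\gamma\Delta,\ \epsilon+\gamma^{t+1}\Delta)$, which proves the claim. □

## 3.3 An Algorithm

Definition 3.1.1 can be carried out greedily.

```
For j = 0 to t-1 do
    For each class C of Π_j do
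        While C contains an unassigned state do
            choose such a state u as a seed
            form a class of Π_{j+1} from all unassigned s in C
                with F(ρ_j)(s,u) ≤ δε/2
Average rewards and transitions over the classes of Π_t
```

Once $\Pi_0$ is given, the only values of $d$ needed are those between the $k$ states $o(x)$. A round solves at most $|A||S|^2$ transportation problems, each on the current set of classes. This is the same count as for one iteration of the metric computation in [7, Section 3.3].

# Chapter 4

# Tightness of the Bounds

We now compare the constructions of Chapter 3 with arbitrary compressed models.

## 4.1 The Optimal Factor

**Definition 4.1.1.** For MDPs $M$ and $N$ with action set $A$, let

$$\mathrm{err}(M,N)=\max_{s\in M}\min_{q\in N}d(s,q).$$

Define

$$\Gamma(K)=\sup_{M,\epsilon}\ \inf_{|N|\le K}\frac{\mathrm{err}(M,N)}{\epsilon}.$$

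The supremum ranges over $\epsilon>0$ and over MDPs $M$ that have a partition into at most $k$ classes of $d$-diameter at most $\epsilon$. Define $\Gamma_V(K)$ by using $d_V$ in the error. Define $\Gamma_B(K)$ by restricting $M$, but not $N$, to branching factor at most $B$.

**Theorem 4.1.2.** *There is an absolute constant $c$ with the following property. Fix $k\ge1$ and $A$. For all sufficiently large $K$ and all $\gamma\in[1/2,1)$, with $n=\log^*K$,*

1. $h(n+cn^{7/8})\le\Gamma(K)\le h(n-3-\log^*n)$;
2. $\tfrac12h(n+cn^{7/8})\le\Gamma_V(K)\le\Gamma(K)$.

*The upper bound is achieved by uniform averaging over a partition.*

**Theorem 4.1.3.** *Fix $A$ and $B\ge2$. Suppose $K\to\infty$, with $(\log K)^7\le k\le K^{o(1)}$ and $(1-\gamma)\log K\to0$. Then*

$$\Gamma_B(K)=\frac{1+o(1)}{(1-\gamma)\log_{B|A|}K}.$$

The first theorem also gives the cost of removing the horizon factor altogether.

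**Corollary 4.1.4.** *Fix $k$, $A$ and $\kappa>0$. As $\gamma\to1$, the least $K$ with $\Gamma(K)\le\kappa$ satisfies*

$$\log^*K=\frac{\ln(1+1/\kappa)+o(1)}{1-\gamma}.$$

We construct the hard examples first, and prove these statements in Section 4.5.

## 4.2 Reward Distributions

Divide $[0,1]$ into $R$ equal intervals, with midpoints $\theta_i=(i-\frac12)/R$, and put $\beta=1/(2R)$. For $w\in\{-1,1\}^R$, let $\mu_w$ be the law of $\theta_i+\beta w_i$, where $i$ is uniform. Write $\langle w,v\rangle=\frac1R\sum_iw_iv_i$. Let $W$ denote transport cost for the usual distance on $[0,1]$.

**Lemma 4.2.1.**

1. *Using the same index $i$ couples $\mu_w$ and $\mu_{w'}$ at cost $\beta(1-\langle w,w'\rangle)$.*
2. *For every distribution $\nu$ on $[0,1]$, there is $v\in[-1,1]^R$ such that $W(\mu_w,\nu)\ge\beta(1-\langle w,v\rangle)$ for all $w$.*
3. *For every $w$, there is a nonexpansive $\phi_w$ with $\int\phi_w\,d\mu_{w'}=\beta\langle w,w'\rangle$ for all $w'$.*

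*Proof.* The first item follows from $|w_i-w_i'|=1-w_iw_i'$.

For the second, recall that $W$ is the $L^1$ distance between distribution functions. Inside the $i$th interval, the distribution function of $\mu_w$ equals $\theta_i-\beta w_i$. Write that of $\nu$ there as $\theta_i-\beta u(x)$, and let $\bar u$ be $u$ truncated to $[-1,1]$. The absolute difference is

$$\beta|w_i-u(x)|\ge\beta(1-w_i\bar u(x)).$$

Integrate, taking $v_i$ to be the mean of $\bar u$ on the $i$th interval.

For the third, let $\phi_w$ be continuous with slope $w_i$ on the $i$th interval. Choose its additive constant so that $\sum_i\phi_w(\theta_i)=0$. Then average the identity $\phi_w(\theta_i+\beta w'_i)=\phi_w(\theta_i)+\beta w_iw_i'$ over $i$. □

## 4.3 Unrestricted Branching

**Proposition 4.3.1.** *Let $n\ge1$, let $\ell\ge8$ be a power of two, and let $\gamma\in(0,1)$. For any action set, there are an MDP $M$ and an $\epsilon>0$ with the following properties. The whole state space of $M$ has diameter at most $\epsilon$. For every MDP $N$ with at most $\mathrm{tow}(n)$ states, and all $s\in M$ and $q\in N$, both $d(s,q)$ and $2d_V(s,q)$ are at least*

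$$(1-6/\ell)\,h(n+1+2\ell^7)\,\epsilon.$$

### 4.3.1 The Construction

Each reward will be the outcome of a lottery whose prizes are tickets for further lotteries. Set

$$R=\ell^7,\qquad\ell_1=\ell,\qquad\ell_{j+1}=2^{\ell_j},\qquad b_j=\ell_j^4.$$

Define sets $Z_0,\dots,Z_n$ of *tickets* as follows.

- $Z_0=\{0,1/R,\dots,1\}$.
- $Z_1$ consists of the $R$ orthogonal rows of a Hadamard matrix of order $R$. A ticket $w\in Z_1$ carries the distribution $\mu_w$ on $Z_0$.
- For $j\ge1$, $Z_{j+1}=Z_j^{b_j}$. A ticket $y=(y_1,\dots,y_{b_j})$ carries the law $\mu_y$ of a uniformly chosen entry.

A state of $M$ is a tuple $s=(s[0],\dots,s[n])\in Z_0\times\dots\times Z_n$. All actions behave alike, and the reward is $s[0]$. The coordinates of the next state $s'$ are independent: $s'[j-1]$ has law $\mu_{s[j]}$ for $1\le j\le n$, and $s'[n]$ is uniform on $Z_n$. Thus a ticket enters at each step and pays out $n$ steps later.

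To bound the diameter, run two copies of $M$. Give them the same new tickets, and use the same draws for those tickets. Let the initial tickets evolve independently until level $1$, and then use the coupling in Lemma 4.2.1(1). The expected reward difference is at most $1$ at time $0$, at most $\beta$ at times $1,\dots,n$, and zero afterwards. By Lemma 2.1.1(2), the diameter is at most

$$\epsilon=1+\beta\,\frac{1-\gamma^{n+1}}{1-\gamma}.\tag{4.1}$$

### 4.3.2 Two Losses

Fix $N$ and one action, which we omit from the notation. The first loss measures how well a state $q$ of $N$ imitates a ticket $y\in Z_j$:

$$L_0(y,q)=|y-r_q|/\beta,\qquad L_j(y,q)=W_{L_{j-1}}(\mu_y,P_q).$$

The second compares two tickets $y,z\in Z_j$:

$$L_1(y,z)=\mathbf 1[y\ne z],\qquad L_{j+1}(y,z)=\frac1{b_j}\sum_{i}\min_{l}L_j(y_i,z_l).$$

Both losses are nonnegative, and $L_j(y,y)=0$. By a *probe* of level $j\ge1$ we mean either a state of $N$ or a ticket in $Z_j$.

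**Lemma 4.3.2.** *Let $T$ be a nonempty set of at most $\ell_n$ probes of level $n$. For $y$ uniform on $Z_n$,*

$$\mathbb E\min_{x\in T}L_n(y,x)\ge1-6/\ell.$$

*Proof.* Put $\alpha_1=1-1/\ell$ and $\alpha_{j+1}=\alpha_j-2/\ell_j$. Since $\ell_{j+1}\ge2\ell_j$, every $\alpha_j$ is at least $1-5/\ell>0$. Call $y\in Z_j$ *close* to a probe $x$ if $L_j(y,x)<\alpha_j$. We show by induction that at most a fraction $\ell_j^{-5}$ of $Z_j$ is close to any one probe.

Let $j=1$. Only $z$ itself is close to a ticket $z$. For a state $q$, apply Lemma 4.2.1(2) to the law of the next reward. A ticket $w$ close to $q$ must have $\langle w,v\rangle>1/\ell$. Orthogonality gives $\sum_{w\in Z_1}\langle w,v\rangle^2=\langle v,v\rangle\le1$. So at most $\ell^2$ of the $\ell^7$ tickets are close to $q$.

Now take a probe $x$ of level $j+1$. We find a function $f:Z_j\to[0,1]$, with mean at most $b_j\ell_j^{-5}=1/\ell_j$, such that

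$$L_{j+1}(y,x)\ge\alpha_j\Big(1-\frac1{b_j}\sum_if(y_i)\Big).\tag{4.2}$$

- If $x$ is a ticket, let $f$ be the indicator of being close to some entry of $x$. A union bound controls its mean, and (4.2) follows from the definition of the loss.
- If $x$ is a state $q$, let
  $$f(u)=\min\big(1,\ b_j\,P_q\{q':u\text{ is close to }q'\}\big).$$
  Averaging the induction hypothesis over $q'$ controls its mean. In a transport plan, the $i$th entry of $y$ has mass $1/b_j$. It can send at most $f(y_i)/b_j$ to states to which it is close. All other mass costs at least $\alpha_j$, which gives (4.2).

The entries of a uniform $y$ are independent and uniform. By Hoeffding's inequality, the average in (4.2) exceeds $2/\ell_j$ with probability at most

$$\exp(-2b_j/\ell_j^2)=\exp(-2\ell_j^2)\le2^{-5\ell_j}=\ell_{j+1}^{-5}.$$

Otherwise $L_{j+1}(y,x)\ge\alpha_{j+1}$. This completes the induction.

Finally, at most a fraction $\ell_n^{-4}\le1/\ell$ of $Z_n$ is close to some member of $T$. The expectation is therefore at least $(1-1/\ell)(1-5/\ell)\ge1-6/\ell$. □

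### 4.3.3 Distances and Values

*Proof of Proposition 4.3.1.* Note that $|N|\le\mathrm{tow}(n)\le\ell_n$. Put

$$\Lambda=(1-6/\ell)\,\beta\,\frac{\gamma^{n+1}}{1-\gamma}.$$

We first show that $d(s,q)\ge\Lambda$. Take the joint run of Lemma 2.1.1(1), always using the fixed action, and let $\mathcal F_i$ be its history up to time $i$. Given $\mathcal F_i$, the pair $(S_{i+1}[j-1],Q_{i+1})$ is a coupling of $\mu_{S_i[j]}$ and $P_{Q_i}$. Induction on $j$ gives

$$\mathbb E\big[\,|r_{S_{i+j}}-r_{Q_{i+j}}|\ \big|\ \mathcal F_i\big]\ge\beta L_j(S_i[j],Q_i).$$

For $i\ge1$, the ticket $S_i[n]$ is uniform. Apply Lemma 4.3.2 with all states of $N$ as probes. The expected reward difference at time $i+n$ is then at least $\beta(1-6/\ell)$. Summing with discounts gives $d(s,q)\ge\Lambda$.

Next we show that $2d_V(s,q)\ge\Lambda$. For a nonempty $T\subseteq Z_n$, consider the following task. The agent starts with no tickets. At each step, after seeing the state, it does three things:

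- if it holds a ticket $w$ of level $1$, it surrenders it and receives $\phi_w(r)$, where $r$ is the current reward;
- it replaces each ticket of higher level by an entry of its choice;
- it takes a new ticket of its choice from $T$.

The mode records the tickets held, at most one per level. The fixed action is always used, and the payment is zero when no ticket is surrendered.

In either MDP, define

$$U_1(w,x)=\sum_uP_{xu}\phi_w(r_u),\qquad U_{j+1}(z,x)=\sum_uP_{xu}\max_lU_j(z_l,u).$$

By backward induction, $U_j(z,x)$ is the best expected payment from a ticket $z\in Z_j$ acquired at state $x$. The choices for different tickets do not interact, and they do not affect the states. Hence the optimal value in the initial mode is

$$V_T(x)=\sum_{i\ge0}\gamma^{i+n}\,\mathbb E\max_{z\in T}U_n(z,X_i),$$

where $(X_i)$ is the chain started at $x$.

For each state of $N$, choose a ticket that maximizes $U_n$ at that state. Let $T$ be the set of these tickets. Then $|T|\le\ell_n$ and $V_T(q)=V_{Z_n}(q)$.

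In $M$, Lemma 4.2.1(3) and induction give

$$U_j(z,s)=\beta\big(1-L_j(s[j],z)\big).$$

The maximum over all $z\in Z_j$ is $\beta$, attained at $z=s[j]$. By Lemma 4.3.2,

$$V_{Z_n}(s)-V_T(s)=\beta\sum_{i\ge0}\gamma^{i+n}\,\mathbb E\min_{z\in T}L_n(S_i[n],z)\ge\Lambda.$$

The two tasks have equal values at $q$, and their values at $s$ differ by at least $\Lambda$. One of them therefore separates $s$ from $q$ by at least $\Lambda/2$.

It remains to compare $\Lambda$ with $\epsilon$. Using (4.1), $1/\beta=2R$ and $\gamma^{-2R}\ge1+2R(1-\gamma)$, we obtain

$$\frac{\Lambda}{\epsilon}=\frac{(1-6/\ell)\,\gamma^{n+1}}{2R(1-\gamma)+1-\gamma^{n+1}}\ge\frac{(1-6/\ell)\,\gamma^{n+1}}{\gamma^{-2R}-\gamma^{n+1}}=(1-6/\ell)\,h(n+1+2R).$$

Since $R=\ell^7$, this is the claimed bound. □

## 4.4 Bounded Branching

**Proposition 4.4.1.** *Fix $A$ and $B\ge2$. For all sufficiently large $t$ and all $\gamma\in(0,1)$, there are an $\epsilon>0$ and an MDP $M$ of branching factor $B$ with a partition into $O(t^6)$ classes of diameter at most $\epsilon$, such that every $N$ with at most $(B|A|)^t/t^2$ states satisfies*

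$$\mathrm{err}(M,N)\ge(1-3t^{-1/2})\,h(t+O(\log t))\,\epsilon.$$

*Proof.* We use the standard concatenation of a Reed–Solomon code with a Hadamard code. Choose $p=2^\lambda$ with $2t^2\le p<4t^2$. For large $t$ we have $p\ge B|A|$. We can therefore assign distinct polynomials $f_x$ over $\mathbb F_p$, of degree less than $t$, to the words $x\in(A\times\{1,\dots,B\})^t$.

Let $\mathsf H$ be a Hadamard matrix indexed by $\mathbb F_p$, and put $R=p^2$. Identify the indices $1,\dots,R$ with strings $u=(u',u'')$ of $2\lambda$ bits, and each half with an element of $\mathbb F_p$. Define

$$w^x_u=\mathsf H(f_x(u'),u'').$$

For $x\ne y$, the number $\langle w^x,w^y\rangle$ is the fraction of points at which $f_x$ and $f_y$ agree. It is thus at most $t/p\le1/(2t)$.

The MDP runs in cycles of length $\tau=t+2\lambda+1$, starting from the empty word.

- For $t$ steps, action $a$ appends $(a,i)$ to the word, where $i$ is uniform on $\{1,\dots,B\}$.
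- For the next $2\lambda$ steps, the state keeps the completed word $x$ and appends a fair bit to a string $u$.
- When $u$ is complete, the reward is $\theta_u+\beta w^x_u$, and the next state is the empty word.

All other rewards are zero.

Group the incomplete words by length. Group the pairs $(x,u)$ by $u$, and also by $f_x(u')$ once $u'$ has been drawn. This gives at most $t+p+2p^3=O(t^6)$ classes. Couple two states of one class by using the same random draws. If $u'$ has been drawn, their rewards agree. Otherwise their rewards in this cycle differ by $2\beta$ with probability at most $1/2$, because two rows of $\mathsf H$ differ in at most half their positions. The two copies coincide after the cycle. By Lemma 2.1.1(2), the classes have diameter at most $\epsilon=\beta$.

Now draw actions uniformly and independently. For a state $q$ of $N$, let $\nu_q$ be the law of the reward $2\lambda$ steps later, and let $v$ be the vector that Lemma 4.2.1(2) gives for $\nu_q$. Suppose $J$ words satisfy $\langle w^x,v\rangle>t^{-1/2}$. Applying Cauchy–Schwarz to the sum of their vectors, as in the Johnson bound, gives

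$$\frac{J^2}{t}\le\Big\langle\sum w^x,\sum w^x\Big\rangle\le J+\frac{J^2}{2t}.$$

Thus $J\le2t$. Taking a union over the states of $N$, all but a fraction $2/t$ of the words satisfy

$$\min_qW(\mu_{w^x},\nu_q)\ge\beta(1-t^{-1/2}).$$

Take the joint run of Lemma 2.1.1(1) from the empty word and any state of $N$. In each cycle, the completed word $x$ is uniform. Given the history at its completion, the two rewards $2\lambda$ steps later have laws $\mu_{w^x}$ and $\nu_q$, where $q$ is the current state of $N$. Their expected absolute difference is therefore at least $\beta(1-t^{-1/2})(1-2/t)\ge\beta(1-3t^{-1/2})$.

These rewards occur at times $\tau-1,2\tau-1,\dots$, whose discounts sum to at least $h(\tau)$. Since $\tau=t+O(\log t)$, the claim follows. □

## 4.5 Combining the Bounds

*Proof of Theorem 4.1.2.* For the upper bound, apply Theorem 3.1.2 with uniform weights and

$$t=n-2-\log^*n,\qquad\delta=2^{-t}t^{-2}.$$

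In Lemma 3.1.4, $2\zeta k=O(k|A|t)$, which is at most $2^n$ for large $n$. Hence $\log^*K_t\le n-1$, and so $K_t<K$. Since $\gamma\ge1/2$, we have $t\delta\le\gamma^t/t$. By (2.2), the error divided by $\epsilon$ is at most

$$(1+1/t)\,h(t)\le h\big(t^2/(t+1)\big)\le h(t-1).$$

Lemma 2.2.2 gives $\Gamma_V\le\Gamma$.

For the lower bounds, apply Proposition 4.3.1, taking $\ell$ to be the largest power of two not exceeding $n^{1/8}$. Its MDP needs only one class, so it is admissible for every $k$. By (2.2),

$$(1-6/\ell)\,h(n+1+2\ell^7)\ge h\Big(\frac{n+1+2\ell^7}{1-6/\ell}\Big)\ge h(n+cn^{7/8})$$

for an absolute constant $c$. □

*Proof of Theorem 4.1.3.* For the upper bound, use Theorem 3.2.1 with $t=\lfloor\log_{B|A|}(K/2k)\rfloor$. For the lower bound, use Proposition 4.4.1 with the least $t$ such that $(B|A|)^t/t^2\ge K$. Its $O(t^6)$ classes number at most $k$ for large $K$. In both cases $t\sim\log_{B|A|}K$. Since $(1-\gamma)t\to0$, both bounds are asymptotic to $1/((1-\gamma)t)$. □

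*Proof of Corollary 4.1.4.* We have $h(x)\le\kappa$ exactly when $x\ge\ln(1+1/\kappa)/\ln(1/\gamma)$. This threshold tends to infinity as $\gamma\to1$. The claim follows from Theorem 4.1.2 and the monotonicity of $\Gamma$ in $K$. □

# Chapter 5

# Conclusion

## 5.1 Summary

Starting from $k$ classes of diameter at most $\epsilon$, we have obtained:

- a refinement that divides Ferns's bound $\epsilon/(1-\gamma)$ by any prescribed number, with a bound on the number of classes that is independent of $|S|$, $\epsilon$ and $\gamma$;
- the optimal worst-case factor $h((1+o(1))\log^*K)$ for the bisimulation distance, for fixed $k$ and $A$ and for $\gamma\ge1/2$;
- the same factor, up to two, for optimal values over all finite-memory tasks;
- the optimal factor for the distance under bounded branching, including its leading constant, in the range of Theorem 4.1.3.

## 5.2 Related Work

The metric and inequality (2.1) are from Ferns [7] and Ferns, Panangaden and Precup [8]. The closest later result is that of Tao, Xu and You [13]. They bound the distance to an aggregate built on representative states by the cluster radius divided by $1-\gamma$. Lemma 3.1.3 is a weighted form of the argument behind these bounds.

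Splitting classes by approximate one-step behaviour goes back to Dean, Givan and Leach [4], and is developed by Kiefer and Tang [12]. Desharnais, Gupta, Jagadeesan and Panangaden [5] build finite approximations level by level. Our refinement starts from metric clusters and stops after $t$ rounds. It also measures differences in a transport norm under which each class has diameter $O(\epsilon)$. This choice removes $\epsilon$ and $\gamma$ from the size bound.

Taking several exact steps between approximations is the idea of multistep aggregation [2] and of lookahead planning [6]. Theorem 3.2.1 is a direct use of it, and the main contribution in that setting is the matching lower bound.

Bacci, Bacci, Larsen and Mardare [1] study the complexity of finding the closest labelled Markov chain of a given size. Iterated Kantorovich distances are due to Vershik, and their entropy is studied in [15]. The pairing of repeated refinement with a lower bound of tower type has a precedent in Gowers's work on the regularity lemma [10].

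## 5.3 Future Work

1. **Small tasks.** The tasks in Proposition 4.3.1 depend on the compressed model and have very many modes. The best trade-off for tasks of bounded size is not determined here.

2. **The remaining gaps.** Our bounds on $\Gamma_V$ leave a factor of two. The lower-order term in the argument of $h$ in Theorem 4.1.2 is also open.

3. **Sparse MDPs with few clusters.** Proposition 4.4.1 uses a growing number of initial classes. We do not know whether the constant in Theorem 4.1.3 is the same when $k$ is fixed.

# Bibliography

[1] G. Bacci, G. Bacci, K. G. Larsen and R. Mardare. *On the metric-based approximate minimization of Markov chains.* ICALP, 2017.

[2] D. P. Bertsekas. *Approximate policy iteration: a survey and some new methods.* Journal of Control Theory and Applications 9, 2011.

[3] D. Chen, F. van Breugel and J. Worrell. *On the complexity of computing probabilistic bisimilarity.* FoSSaCS, 2012.

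[4] T. Dean, R. Givan and S. Leach. *Model reduction techniques for computing approximately optimal solutions for Markov decision processes.* UAI, 1997.

[5] J. Desharnais, V. Gupta, R. Jagadeesan and P. Panangaden. *Approximating labelled Markov processes.* Information and Computation 184, 2003.

[6] Y. Efroni, M. Ghavamzadeh and S. Mannor. *Online planning with lookahead policies.* NeurIPS, 2020. arXiv:1909.04236.

[7] N. F. Ferns. *Metrics for Markov Decision Processes.* M.Sc. thesis, McGill University, 2003.

[8] N. Ferns, P. Panangaden and D. Precup. *Metrics for finite Markov decision processes.* UAI, 2004.

[9] N. Ferns and D. Precup. *Bisimulation metrics are optimal value functions.* UAI, 2014.

[10] W. T. Gowers. *Lower bounds of tower type for Szemerédi's uniformity lemma.* Geometric and Functional Analysis 7, 1997.

[11] M. Hutter. *Extreme state aggregation beyond MDPs.* arXiv:1407.3341, 2014.

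[12] S. Kiefer and Q. Tang. *Approximate bisimulation minimisation.* FSTTCS, 2021. arXiv:2110.00326.

[13] Z. Tao, W. Xu and X. You. *A generalized bisimulation metric of state similarity between Markov decision processes: from theoretical propositions to applications.* NeurIPS, 2025. arXiv:2509.18714.

[14] R. Toro Icarte, T. Klassen, R. Valenzano and S. McIlraith. *Using reward machines for high-level task specification and decomposition in reinforcement learning.* ICML, 2018.

[15] A. Vershik and A. Gorbulsky. *Scaled entropy of filtrations of σ-fields.* arXiv:0706.2758, 2007.
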